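# On the optimal order of polling sets for direct search under anisotropic smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dodangeh, Vicente, and Zhang proved that, up to a universal constant, no positive spanning set gives direct search a better worst case complexity bound than the coordinate directions. Their setting bounds the curvature equally in all directions. We determine how far the coordinate directions can be improved when the curvature is bounded by a known positive definite matrix $H$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

We find, up to universal constants, the best cosine measure relative to $H$, for every $H$ and every number of directions. For complete polling with a fixed set of directions normalized by $H$, the optimal factor in the complexity then has order $n\big(\lambda_1+\sum_i\lambda_i/\log(en/i)\big)$, whereas the coordinate directions give $2n\operatorname{tr}H$. The largest gain in this factor over all $H$ is $(4+o(1))\log n$. A change of basis gains at most a constant, as does any set that must serve all orientations of $H$.

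**Keywords:** Direct search, worst case complexity, positive spanning set, cosine measure, matrix smoothness, polytopes with few vertices.

**AMS Subject Classification (2020):** 90C56, 90C30, 52A27, 52C17.

## 1. Introduction

We consider directional direct search for the problem
$$\min_{x\in\mathbb R^n}f(x).$$
Such a method tries steps along the vectors of a positive spanning set (PSS) $D$, and accepts a step only if it decreases $f$ sufficiently. For smooth $f$, Vicente [15] bounded the number of evaluations needed to reach a gradient of norm at most $\epsilon$ by a multiple of $|D|\operatorname{cm}(D)^{-2}\epsilon^{-2}$, where $\operatorname{cm}$ is the cosine measure. Dodangeh, Vicente, and Zhang [7] showed that $|D|\operatorname{cm}(D)^{-2}\ge cn^2$, so that $D_\oplus=[I\ {-I}]$ has the optimal order.

Their proof rests on the fact that the largest cosine measure of $m>n$ vectors has order $\min\{1,\sqrt{\log(m/n)/n}\}$. For $m\ge2n$ this goes back to Bárány and Füredi [2], Carl and Pajor [6], and Gluskin [8] (see also [4, 5]). The range $m<2n$ is due to Tikhomirov [14]. More recently, Jones and McPartlon [10] obtained the upper bound with the sharp leading constant for large $m/n$, and Ivanov [9] proved that $D_\oplus$ is exactly optimal for $m=2n$.

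These results correspond to a curvature bound that is a multiple of the identity. Matrix bounds are now common in the analysis of derivative-free methods; see Peng, Tang, and Jia [13]. With a matrix bound $H$, the choice of $D$ becomes a question about ellipsoids: how large a ball can lie in a polytope with $m$ vertices inside a given concentric ellipsoid?

Write $1/R$ for the radius of the ball. Two estimates follow from known arguments. Applying the Euclidean theorem to eigenspaces gives $R^2\ge c\max_k k\lambda_k/\log(em/k)$, and comparing Gaussian widths gives $R^2\ge c\operatorname{tr}H/\log m$. They do not determine the order. For $\lambda_i=1/i$ and $m=2n$ both stay bounded and $D_\oplus$ gives $R^2\sim\log n$, while the optimal order turns out to be $\log\log n$.

We will prove that, for every $H$ and every $m=n+q$, the optimal $R^2$ is within universal constant factors of
$$\lambda_1+\sum_{i\le q}\frac{\lambda_i}{\log(eq/i)}+\frac1q\Big(\sum_{i>q}\sqrt{\lambda_i}\Big)^2,$$
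where $\lambda_i=0$ for $i>n$. Taking $H=I$ recovers the Euclidean theorem in its whole range. Our lower bounds do not use that theorem. They must collect the contributions of all scales of the spectrum at once, and they must depend on the excess $q$ rather than on $m$.

Section 2 states the algorithm, and Section 3 identifies the quantity that governs its complexity. The geometric theorem is proved in Section 4 and applied to direct search in Section 5. Section 6 discusses the scope of the results and some open questions.

## 2. A direct-search method with scaled directions

Throughout, $H$ is symmetric positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and $\|d\|_H=(d^\top Hd)^{1/2}$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and logarithms are natural.

**Algorithm 2.1 (Direct search with complete polling).**

**Initialization.** Take $x_0\in\mathbb R^n$, $\alpha_0>0$, $\mathcal C>0$, $0<\beta<1\le\gamma$, and a PSS $D$ scaled so that $\|d\|_H=1$ for all $d\in D$.

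**For** $k=0,1,2,\dots$

1. **Poll step:** Evaluate $f(x_k+\alpha_kd)$ for every $d\in D$, and let $d_k$ give the least value.
2. **Update:** If $f(x_k+\alpha_kd_k)<f(x_k)-\mathcal C\alpha_k^2$ (a success), set $x_{k+1}=x_k+\alpha_kd_k$ and $\alpha_{k+1}=\gamma\alpha_k$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\beta\alpha_k$.

This is an instance of the framework of [7], with a fixed PSS, a quadratic forcing function, and no search step.

## 3. Worst case complexity under a matrix bound

**Assumption 3.1.** *The function $f$ is differentiable, $f(x_0)-\inf f\le\Delta$ for a given $\Delta>0$, and*
$$f(x+s)\le f(x)+\nabla f(x)^\top s+\tfrac12\|s\|_H^2\qquad\text{for all }x,s\in\mathbb R^n.$$

Define the cosine measure relative to $H$, and its reciprocal, by
$$\operatorname{cm}_H(D)=\min_{v\ne0}\max_{d\in D}\frac{v^\top d}{\|v\|\,\|d\|_H},\qquad R_H(D)=\frac1{\operatorname{cm}_H(D)}.$$
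Thus $\operatorname{cm}_H(D)$ is the radius of the largest ball centered at the origin inside $\operatorname{conv}\{d/\|d\|_H:d\in D\}$. By homogeneity,
$$R_H(D)=\max\{\|v\|:\ v^\top d\le\|d\|_H\text{ for all }d\in D\}.\tag{1}$$
In particular, $R_H(D_\oplus)^2=\operatorname{tr}H$.

Let $N_\epsilon$ be the supremum, over the functions satisfying Assumption 3.1, of the number of evaluations made by Algorithm 2.1 before it reaches an iterate with $\|\nabla f(x_k)\|\le\epsilon$. The upper bound below follows the argument of [15].

**Proposition 3.1.** *There are $c_1,c_2>0$, depending only on $\mathcal C,\beta,\gamma$, such that for all sufficiently small $\epsilon$*
$$c_1|D|R_H(D)^2\Delta\epsilon^{-2}\le N_\epsilon\le c_2|D|R_H(D)^2\Delta\epsilon^{-2}.$$

*Proof:* Put $\kappa=\operatorname{cm}_H(D)$. A failure at iteration $k$ implies $\kappa\|\nabla f(x_k)\|\le(\mathcal C+\frac12)\alpha_k$. For small $\epsilon$, the step sizes therefore remain at least $\underline\alpha=\beta\kappa\epsilon/(\mathcal C+\frac12)$ until the target is reached. The number $s$ of successes is at most $\Delta/(\mathcal C\underline\alpha^2)$, and the number of failures is at most $(s\log\gamma+\log(\alpha_0/\underline\alpha))/\log(1/\beta)$. This proves the upper bound.

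For the lower bound, let the unit vector $v$ attain the minimum defining $\kappa$, and take $f(x)=\varphi(v^\top(x-x_0))$, where
$$\varphi(t)=-2\epsilon t+\tfrac12\lambda_n\big(t-\Delta/(4\epsilon)\big)_+^2.$$
Assumption 3.1 holds when $4\epsilon^2\le\lambda_n\Delta$. In the region where $f$ is affine, the gradient has norm $2\epsilon$, and a success requires $\mathcal C\alpha_k^2<2\epsilon\kappa\alpha_k$. Each iteration there increases $v^\top x_k$ by less than $2\epsilon\kappa^2/\mathcal C$. Leaving the region takes at least $\mathcal C\Delta/(8\kappa^2\epsilon^2)$ iterations, each with $|D|$ evaluations. ∎

The counterpart of problem (6) of [7] is therefore to determine
$$W(H)=\inf\{|D|\,R_H(D)^2:\ D\text{ is a PSS in }\mathbb R^n\}.\tag{2}$$

## 4. The optimal order of the cosine measure

We first fix the number of directions. With $\lambda_i=0$ for $i>n$, define for each integer $q\ge1$
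$$\Lambda_q=\sum_{i=1}^q\frac{\lambda_i}{\log(eq/i)},\qquad \Phi_q=\lambda_1+\Lambda_q+\frac1q\Big(\sum_{i>q}\sqrt{\lambda_i}\Big)^2.$$
Since $\sum_{i\le q}\log(eq/i)\le2q$, the Cauchy–Schwarz inequality gives
$$\sum_{i=1}^q\frac1{\log(eq/i)}\ge\frac q2,\qquad\text{and hence}\qquad q\lambda_q\le2\Lambda_q.\tag{3}$$

**Theorem 4.1.** *(a) There are universal constants $c,C>0$ such that, for all $n,q\ge1$ and all $H$,*
$$c\,\Phi_q\le\inf\{R_H(D)^2:\ D\text{ is a PSS},\ |D|\le n+q\}\le C\,\Phi_q.$$

*(b) Every PSS with $m$ directions satisfies $R_H(D)^2\ge\max\{\lambda_1,\frac12\Lambda_m\}$. Conversely, for each $\eta\in(0,1]$ there is $K_\eta$, depending only on $\eta$, such that whenever $m\ge K_\eta n$ some PSS with at most $m$ directions satisfies*
$$R_H(D)^2\le\tfrac{1+\eta}2\Lambda_m+K_\eta\lambda_1.$$

We prove three lemmas for the lower bounds and then two for the constructions. After a rotation, we may assume that $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

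Fix a PSS $d_1,\dots,d_m$ with $m=n+q$, repeating directions if necessary, and write $R=R_H(D)$. Let $U$ be the $m\times n$ matrix whose rows are the unit vectors $u_j=H^{1/2}d_j/\|d_j\|_H$. Substituting $v=H^{1/2}z$ in (1) gives
$$R=\max_{z\in P}\|z\|_H,\qquad P=\{z:Uz\le\mathbf 1\}.\tag{4}$$
The polytope $P$ contains the unit ball, so $R^2\ge\lambda_1$. Let $U^+$ be a left inverse of $U$, and let $A$ be a $q\times m$ matrix whose kernel is the range of $U$.

The first lemma uses a continuous-time version of the walk of Lovett and Meka [12]. We follow the walk for all time, so that each eigenvalue contributes on its own time scale.

**Lemma 4.1.** *Let $r\le n$ and $M>r$. Suppose that each of $Q_1,\dots,Q_L\subseteq\mathbb R^r$ is an intersection of at most $M$ closed half-spaces containing the unit ball. Let $Q=\sum_l\omega_lQ_l$, where $\omega_l\ge0$ and $\sum_l\omega_l=1$. Then*
$$\sup_{x\in Q}\sum_{i=1}^r\lambda_ix_i^2\ge\frac12\sum_{i=1}^r\frac{\lambda_i}{\log(eM'/i)},$$
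*where $M'=M$ if $L=1$, and $M'=2M$ otherwise.*

*Proof:* Let $B_t$ be a standard Brownian motion in $\mathbb R^r$, the same for all $l$. Define $x^l_t=\int_0^t\Pi^l_s\,dB_s$, where $\Pi^l_s$ projects orthogonally onto the orthogonal complement of the normals of those constraints of $Q_l$ that have become active by time $s$. The process is constructed successively between at most $M$ hitting times. Active constraints stay active, and $x^l_t\in Q_l$ for all $t$.

Write a constraint as $w^\top x\le1$ with $\|w\|\le1$. The continuous martingale $w^\top x^l_t$ has quadratic variation at most $t$. By the exponential maximal inequality, it reaches $1$ by time $t$ with probability at most $e^{-1/(2t)}$. Hence $\mathbb E\operatorname{tr}(I-\Pi^l_t)\le Me^{-1/(2t)}$.

Put $\Pi_t=\sum_l\omega_l\Pi^l_t$ and $a_i(t)=\mathbb E(\Pi_t^2)_{ii}\in[0,1]$. We have $I-\Pi_t^2\preceq2(I-\Pi_t)$, and $\Pi_t^2=\Pi_t$ if $L=1$. In both cases,
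$$\sum_i(1-a_i(t))\le k(t):=M'e^{-1/(2t)}.$$
It follows that, for every $s\le r$,
$$\sum_{i\le s}a_i(t)\ge(s-k(t))_+\ge\sum_{i\le s}\big(1-k(t)/i\big)_+.$$
The point $\int_0^T\Pi_t\,dB_t$ belongs to $Q$. Apply Itô's isometry, let $T\to\infty$, and sum by parts using the monotonicity of the $\lambda_i$. This yields
$$\sup_{x\in Q}\sum_i\lambda_ix_i^2\ge\int_0^\infty\sum_i\lambda_ia_i(t)\,dt\ge\sum_i\lambda_i\int_0^\infty\big(1-k(t)/i\big)_+dt.$$
With $\ell=\log(M'/i)>0$ and $1/(2t)=\ell+y$, the last integral equals
$$\int_0^\infty\frac{1-e^{-y}}{2(\ell+y)^2}\,dy=\int_0^\infty\frac{e^{-y}}{2(\ell+y)}\,dy\ge\frac1{2(\ell+1)},$$
by Jensen's inequality. ∎

Taking $Q=P$ gives $R^2\ge\frac12\Lambda_m$. To replace $m$ by $q$, we show that a projection of $4P$ contains an average of polyhedra with $O(q)$ facets. We use the following theorem of Batson, Spielman, and Srivastava [3]: for any $x_1,\dots,x_m\in\mathbb R^N$ there are weights $s_j\ge0$, at most $4N$ of them nonzero, such that
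$$\sum_jx_jx_j^\top\preceq\sum_js_jx_jx_j^\top\preceq9\sum_jx_jx_j^\top.\tag{5}$$

**Lemma 4.2.** *We have $\Lambda_q\le140R^2$.*

*Proof:* Let $r=\min\{q,n\}$, and let $\pi:\mathbb R^n\to\mathbb R^r$ keep the first $r$ coordinates. Set
$$F=\begin{pmatrix}A\\ \pi U^+\end{pmatrix},\qquad E=\begin{pmatrix}0\\ I_r\end{pmatrix}.$$
The matrix $F$, with columns $f_j$, has full row rank $q+r\le2q$. The equation $FT=E$ has the solution $U\pi^\top$, whose rows have norm at most $1$. Call a solution *sparse* if it has at most $12q$ nonzero rows. Write $t_j^\top$ for the rows of $T$, and $\nu(T)=(\|t_j\|)_{j\le m}$.

We claim that for every positive probability vector $\mu\in\mathbb R^m$, some sparse solution satisfies $\mu^\top\nu(T)\le3$. Apply (5) to $x_j=(f_j/\sqrt{\mu_j},\sqrt{\mu_j})$. We obtain at most $4(2q+1)\le12q$ nonzero weights with
$$G_s:=\sum_j\frac{s_j}{\mu_j}f_jf_j^\top\succeq G:=\sum_j\frac1{\mu_j}f_jf_j^\top\succ0,\qquad\sum_js_j\mu_j\le9.$$
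The rows $t_j^\top=(s_j/\mu_j)f_j^\top G_s^{-1}E$ define a sparse solution, and
$$\sum_{s_j>0}\frac{\mu_j}{s_j}\|t_j\|^2=\operatorname{tr}(E^\top G_s^{-1}E)\le\operatorname{tr}(E^\top G^{-1}E)=\min_{FT'=E}\sum_j\mu_j\|t'_j\|^2\le1.$$
The claim follows from the Cauchy–Schwarz inequality.

Consequently, the convex hull of the vectors $\nu(T)$, with $T$ sparse, meets $\{y:y_j<4\text{ for all }j\}$. Otherwise, separation would give a probability vector $\mu$ with $\mu^\top\nu(T)\ge4$ for all sparse $T$, and $\frac45\mu+\frac1{5m}\mathbf 1$ would contradict the claim. So there are finitely many sparse solutions $T_l$ and convex weights $\omega_l$ with $\sum_l\omega_l\nu(T_l)\le4\cdot\mathbf 1$.

Let $Q_l=\{x\in\mathbb R^r:T_lx\le\nu(T_l)\}$, an intersection of at most $12q$ half-spaces containing the unit ball. If $x^l\in Q_l$ for each $l$, then $y=\sum_l\omega_lT_lx^l$ satisfies $y\le4\cdot\mathbf 1$ and $Ay=0$. Thus $y=Uz$ with $z\in4P$, and $\pi z=\pi U^+y=\sum_l\omega_lx^l$. We have shown that $\sum_l\omega_lQ_l\subseteq4\pi(P)$. Lemma 4.1 now gives
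$$16R^2\ge\frac12\sum_{i\le r}\frac{\lambda_i}{\log(24eq/i)}\ge\frac{\Lambda_q}{2(1+\log24)},$$
and $32(1+\log24)<140$. ∎

For the remaining eigenvalues we use a regularized form of Lewis's change of density [11]. We then maximize a quadratic form plus a compensating term, an approach in the spirit of Ball and Prodromou [1], whose method was adapted to one-sided constraints in [9].

**Lemma 4.3.** *We have $\sum_{i>6q}\sqrt{\lambda_i}\le6\sqrt q\,R$.*

*Proof:* Let $b_j$ be the columns of $H^{1/2}U^+$, so that $\sum_jb_ju_j^\top=H^{1/2}$. The set
$$Y=\{\mathbf 1-Uz:z\in P\}=\{y\ge0:Ay=A\mathbf 1\}$$
is compact, and (4) shows that $\|\sum_j(1-y_j)b_j\|\le R$ on $Y$.

Put $\theta=R/\sqrt q$. On invertible $n\times n$ matrices, consider
$$\Gamma\mapsto\sum_j\|\Gamma b_j\|+\frac\theta2\|\Gamma\|_F^2-\theta\log|\det\Gamma|.$$
This function has compact sublevel sets and depends only on $\Gamma^\top\Gamma$, so it has a symmetric positive definite minimizer $\Gamma$. Let $g_j=\Gamma b_j$ and $S_j=g_jg_j^\top/\|g_j\|$, with $S_j=0$ if $b_j=0$. Differentiating along $(I+tX)\Gamma$ for arbitrary $X$ gives
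$$S:=\sum_jS_j=\theta(I-\Gamma^2).\tag{6}$$
In particular, $\Gamma\preceq I$ and $0\preceq S\preceq\theta I$.

We next bound $\sigma=\operatorname{tr}S=\sum_j\|g_j\|$. Write $S(y)=\sum_jy_jS_j$, and let $y^*$ maximize over $Y$ the function
$$\Psi(y)=\Big\|\sum_j(1-y_j)g_j\Big\|^2+\theta\operatorname{tr}S(y)-\frac12\|S(y)\|_F^2.$$
Since $\|S\|_F^2\le\theta\sigma$, we have $\Psi(y^*)\ge\Psi(\mathbf 1)\ge\theta\sigma/2$.

Let $J=\{j:y_j^*>0,\ g_j\ne0\}$ and $\tau=\operatorname{tr}S(y^*)$. If $h$ is supported on $J$ and $Ah=0$, then $y^*\pm th\in Y$ for small $t$. The second-order optimality condition gives
$$\Big\|\sum_jh_jg_j\Big\|^2\le\frac12\Big\|\sum_jh_jS_j\Big\|_F^2.\tag{7}$$
Substitute $h_j=\xi_j(y_j^*/\|g_j\|)^{1/2}$, and define linear maps on $\mathbb R^J$ by $X\xi=\sum_jh_jg_j$ and $Z\xi=\sum_jh_jS_j$. Then $XX^\top=S(y^*)$, and both maps have squared Hilbert–Schmidt norm $\tau$.

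The admissible vectors $\xi$ form the kernel of an orthogonal projection $\Omega$ of rank at most $q$. Summing (7) over an orthonormal basis of this kernel gives $\tau-\operatorname{tr}(\Omega X^\top X)\le\tau/2$. Hence
$$\tau/2\le\operatorname{tr}(\Omega X^\top X)\le\sqrt q\,\|S(y^*)\|_F.$$
As $\Gamma\preceq I$, the first term of $\Psi$ is at most $R^2$. Therefore
$$\frac{\theta\sigma}2\le\Psi(y^*)\le R^2+\theta\tau-\frac{\tau^2}{8q}\le R^2+2q\theta^2=3R^2,$$
which means that $\sigma\le6\sqrt q\,R=6q\theta$.

By (6), the diagonal entries of $\Gamma^2$ lie in $[0,1]$ and sum to at least $n-6q$. We conclude that
$$\sum_{i>6q}\sqrt{\lambda_i}\le\operatorname{tr}(\Gamma^2H^{1/2})\le\operatorname{tr}(\Gamma H^{1/2})=\sum_ju_j^\top g_j\le\sigma.\qquad∎$$

We turn to the constructions. Suppose that the coordinates are partitioned into blocks and that $D$ is a union of PSSs of these blocks. The feasible set in (1) is then a product, so $R_H(D)^2$ is the sum of the values for the blocks. Orthogonal sums are a standard device in the Euclidean case (see [4]). Here the block sizes will vary along the spectrum.

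We need the classical covering exponent [16]: for fixed $\kappa\in(0,1)$, the least number of caps of radius $\arccos\kappa$ covering the unit sphere of $\mathbb R^b$ is $(1-\kappa^2)^{-b/2+o(b)}$ as $b\to\infty$. The centers of such caps form a PSS with cosine measure at least $\kappa$, as observed in [7].

**Lemma 4.4.** *For each $\eta\in(0,1]$ there is $K_\eta\ge1$ with the following property. If $1\le k\le\min\{n,q/K_\eta\}$, then the span of the first $k$ coordinates has a PSS $D$ with $|D|\le q/2$ and*
$$R_H(D)^2\le K_\eta\lambda_1+\frac{1+\eta}2\sum_{i\le k}\frac{\lambda_i}{\log(eq/i)},$$
*where $R_H$ is computed within that span.*

*Proof:* Choose $\kappa\in(0,1)$ with $-\log(1-\kappa^2)<(1+\eta)\kappa^2$, and put
$$b(x)=\Big\lceil\frac{2\log(ex)}{(1+\eta)\kappa^2}\Big\rceil.$$
By the covering exponent, there are $\zeta\in(0,1)$ and $K_\eta$ such that, for $x\ge K_\eta$, the space $\mathbb R^{b(x)}$ has a PSS with at most $x^{1-\zeta}$ vectors and cosine measure at least $\kappa$. Orthogonal projection, with zero vectors discarded, gives the same in any smaller dimension. Enlarge $K_\eta$ so that $K_\eta\ge\kappa^{-2}$ and $K_\eta^\zeta\ge2/\zeta$.

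Partition $\{1,\dots,k\}$ into consecutive blocks $I_l$, starting at $i_1=1$ and $i_{l+1}=i_l+b(q/i_l)$, with the last block truncated. On $I_l$ use the PSS above for $x=q/i_l$. The total number of directions is at most
$$\sum_{i\le k}(q/i)^{1-\zeta}\le q\,(k/q)^\zeta/\zeta\le q/2.$$
Block $l$ contributes at most $\kappa^{-2}\lambda_{i_l}$ to $R_H(D)^2$. For the first block this is at most $K_\eta\lambda_1$. Each later block is charged to its predecessor:
$$\kappa^{-2}\lambda_{i_{l+1}}\le\frac{\kappa^{-2}}{b(q/i_l)}\sum_{i\in I_l}\lambda_i\le\frac{1+\eta}2\sum_{i\in I_l}\frac{\lambda_i}{\log(eq/i)}.\qquad∎$$

**Lemma 4.5.** *For integers $0\le k<n$ and $p\ge1$, the span of the last $n-k$ coordinates has a PSS $D$ with $|D|\le n-k+p$ and, within that span,*
$$R_H(D)^2\le4\sum_{i>k}\lambda_i+\frac4p\Big(\sum_{i>k}\sqrt{\lambda_i}\Big)^2.$$

*Proof:* Consider first a block of $s$ coordinates, and let $H_0$ be the restriction of $H$ to it. Define $w_1,\dots,w_{s+1}\in\mathbb R^s$ by
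$$(w_j)_i=\sqrt{\frac2{s+1}}\cos\frac{\pi i(2j-1)}{2(s+1)}.$$
By the orthogonality of the discrete cosine transform, $w_j^\top w_l=\delta_{jl}-1/(s+1)$, so these vectors form a centered regular simplex. The directions $d_j=H_0^{-1/4}w_j$ form a PSS, and
$$\|d_j\|_{H_0}^2=\|H_0^{1/4}w_j\|^2\le h^2:=\frac{2\operatorname{tr}H_0^{1/2}}{s+1}.$$
The feasible set in (1) lies in the simplex $\{v:v^\top d_j\le h\text{ for all }j\}$, whose vertices are $-(s+1)hH_0^{1/4}w_l$. Hence this PSS has $R_{H_0}\le(s+1)h^2=2\operatorname{tr}H_0^{1/2}$.

Now assign the indices $i>k$ independently and uniformly to $p$ blocks, and use this construction on each nonempty block. Two distinct indices share a block with probability $1/p$. The expectation of $\sum_{\text{blocks}}4(\operatorname{tr}H_0^{1/2})^2$ is thus at most the stated bound, and some assignment meets that bound. ∎

*Proof of Theorem 4.1:* The lower bound in (b) follows from (4) and Lemma 4.1. The upper bound in (b) is Lemma 4.4 with $q=m$ and $k=n$.

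For (a), we know that $\lambda_1\le R^2$ and $\Lambda_q\le140R^2$. By (3) and Lemma 4.3,
$$\sum_{i>q}\sqrt{\lambda_i}\le5q\sqrt{\lambda_q}+6\sqrt q\,R\le90\sqrt q\,R.$$
This proves the lower bound.

For the upper bound, combine Lemma 4.4 for $\eta=1$ with Lemma 4.5, taking $k=\min\{n,\lfloor q/K_1\rfloor\}$ and $p=\lceil q/2\rceil$, and omitting an empty part. The union has at most $n+q$ directions. The first part contributes at most $K_1\lambda_1+\Lambda_q$. If $k<n$, every $i>k$ exceeds $q/K_1$, and so
$$\sum_{k<i\le q}\lambda_i\le\log(eK_1)\Lambda_q.$$
Moreover, (3) gives
$$\sum_{i>q}\lambda_i\le\sqrt{\lambda_q}\sum_{i>q}\sqrt{\lambda_i}\le\frac{q\lambda_q}2+\frac1{2q}\Big(\sum_{i>q}\sqrt{\lambda_i}\Big)^2\le\Phi_q,$$
and the Cauchy–Schwarz inequality gives
$$\frac1p\Big(\sum_{i>k}\sqrt{\lambda_i}\Big)^2\le4\sum_{k<i\le q}\lambda_i+\frac4q\Big(\sum_{i>q}\sqrt{\lambda_i}\Big)^2.$$
Hence the second part also contributes at most a universal multiple of $\Phi_q$. ∎

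## 5. The optimal order of the complexity factor

We now let the number of directions vary and return to (2).

**Theorem 5.1.** *There is a universal constant $C'$ such that, for every $H$,*
$$n\max\{\lambda_1,\tfrac12\Lambda_n\}\le W(H)\le C'n(\lambda_1+\Lambda_n).$$
*Suppose further that a sequence of matrices, with $n\to\infty$, satisfies*
$$\lambda_1+\sum_{i>\delta n}\lambda_i=o(\Lambda_n)\quad\text{for every fixed }\delta>0.\tag{8}$$
*Then $W(H)=(\frac12+o(1))\,n\Lambda_n$.*

*Proof:* The function $m\mapsto m/\log(em/i)$ increases for $m\ge i$, so $m\Lambda_m\ge n\Lambda_n$ for $m\ge n$. The lower bound thus follows from Theorem 4.1(b). The upper bound follows from Theorem 4.1(a) with $q=n$.

Assume (8), fix $\eta\in(0,1)$, and put $q=\lceil\eta n\rceil$. Choose $0<\delta\le\eta/K_\eta$ so small that $\log(1/\eta)\le\eta\log(e\eta/\delta)$. Then $\log(en/i)\le(1+\eta)\log(eq/i)$ for $i\le\delta n$. Apply Lemmas 4.4 and 4.5 with $k=\lfloor\delta n\rfloor$ and $p=\lceil q/2\rceil$. Using the Cauchy–Schwarz inequality in the bound of Lemma 4.5, we obtain a PSS with at most $n+q$ directions and
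$$R_H(D)^2\le K_\eta\lambda_1+\frac{(1+\eta)^2}2\Lambda_n+4\Big(1+\frac2\eta\Big)\sum_{i>\delta n}\lambda_i.$$
Hence $\limsup W(H)/(n\Lambda_n)\le(1+\eta)^3/2$, and we let $\eta\to0$. ∎

For example, $\lambda_i=1/i$ satisfies (8) with $\Lambda_n\sim\log\log n$. In this case $W(H)\sim\frac12n\log\log n$, while $D_\oplus$ gives $2n\operatorname{tr}H\sim2n\log n$. The largest possible discrepancy can be identified, including its constant.

**Corollary 5.1.** *For every $H$, one has $|D_\oplus|R_H(D_\oplus)^2\le4\log(en)\,W(H)$. Moreover, as $n\to\infty$,*
$$\sup_H\frac{|D_\oplus|R_H(D_\oplus)^2}{W(H)}=(4+o(1))\log n.$$

*Proof:* The first assertion follows from Theorem 5.1 and $\Lambda_n\ge\operatorname{tr}H/\log(en)$. For the second, take $\lceil\log^2n\rceil$ eigenvalues equal to $1$ and the others equal to $1/n$. Then $\operatorname{tr}H\sim\log^2n$, $\Lambda_n\sim\log n$, and (8) holds. ∎

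The last result shows that this gain cannot come from rescaling or rotating the coordinate directions, and that it requires information on the eigenvectors of $H$.

**Theorem 5.2.** *(a) If $D=[B\ {-B}]$ with $B$ invertible, then $|D|R_H(D)^2\ge\frac4\pi n\operatorname{tr}H$.*

*(b) For every PSS $D$ and every $H$, there is an orthogonal matrix $V$ such that $H'=VHV^\top$ satisfies $|D|R_{H'}(D)^2\ge\frac1{32}n\operatorname{tr}H$.*

*Proof:* (a) The polytope in (4) is a parallelotope $\sum_{j\le n}[-a_j,a_j]$, where $\sum_{j\le n}a_ju_j^\top=I$. For a standard Gaussian vector $g$,
$$R_H(D)\sqrt{\operatorname{tr}H}\ge\mathbb E\max_{z\in P}g^\top Hz=\sqrt{2/\pi}\sum_j\|Ha_j\|\ge\sqrt{2/\pi}\operatorname{tr}H.$$

(b) Let $m=|D|$, and normalize the directions so that $\|d_j\|=1$. If $16m\lambda_1\ge n\operatorname{tr}H$, the bound $R_{H'}(D)^2\ge\lambda_1$ suffices.

Otherwise, draw $V$ uniformly from the orthogonal group. Each $d_j^\top H'd_j$ has mean $\operatorname{tr}H/n$ and second moment $((\operatorname{tr}H)^2+2\operatorname{tr}H^2)/(n(n+2))$, hence variance at most $2\lambda_1\operatorname{tr}H/n^2$. By Chebyshev's inequality, the expected number of indices with $d_j^\top H'd_j<\operatorname{tr}H/(2n)$ is at most $8m\lambda_1/\operatorname{tr}H<n/2$. Fix $V$ with fewer than $n/2$ such indices. The orthogonal complement of the corresponding directions has dimension $r>n/2$.

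Apply Lemma 4.1 in that complement, with $L=1$ and all eigenvalues equal to $1$. It gives a vector $v$ there with $v^\top d_j\le1$ for all $j$ and, by (3),
$$m\|v\|^2\ge\frac12\sum_{i\le r}\frac m{\log(em/i)}\ge\frac12\sum_{i\le r}\frac r{\log(er/i)}\ge\frac{r^2}4\ge\frac{n^2}{16}.$$
The vector $(\operatorname{tr}H/(2n))^{1/2}v$ is feasible in (1) for $H'$, which proves the assertion. ∎

## 6. Final remarks

The order optimality of $D_\oplus$ found in [7] persists for every spectrum when the orientation of $H$ is unknown. For a known $H$, it holds precisely when $\operatorname{tr}H=O(\lambda_1+\Lambda_n)$, and Corollary 5.1 measures the largest possible failure.

The geometric results apply to every PSS. Their interpretation as lower bounds on evaluations concerns Algorithm 2.1. We make no such claim for opportunistic polling, for sets that adapt during the run, or for methods that estimate gradients. Bounds for general value-based methods under a trace constraint are given in [13], where random directions achieve $O(\operatorname{tr}H\,\Delta\epsilon^{-2})$ evaluations on smooth functions. Since $W(H)\ge n\operatorname{tr}H/(2\log(en))$, even the best fixed set in Algorithm 2.1 exceeds that bound by a factor of order at least $n/\log n$.

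We have not determined the leading constant of $W(H)$ in general when (8) fails. This includes $H=I$, which is problem (6) of [7]. It also includes spectra with about $\log n$ dominant eigenvalues, where $\lambda_1$ and $\Lambda_n$ are comparable.

## References

[1] K. M. Ball and M. Prodromou. A sharp combinatorial version of Vaaler's theorem. *Bull. Lond. Math. Soc.*, 41:853–858, 2009.

[2] I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.*, 102:651–659, 1988.

[3] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.

[4] K. Böröczky, Jr. and G. Wintsche. Covering the sphere by equal spherical balls. In *Discrete and Computational Geometry*, volume 25 of *Algorithms and Combinatorics*, pages 235–251. Springer, 2003.

[5] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162:73–141, 1989.

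[6] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94:479–504, 1988.

[7] M. Dodangeh, L. N. Vicente, and Z. Zhang. On the optimal order of worst case complexity of direct search. Preprint 14-38, Dept. Mathematics, Univ. Coimbra, 2014.

[8] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 64:85–96, 1989.

[9] G. Ivanov. Zong's problem on $2d$ half-spaces containing the unit ball. arXiv:2609.38394, 2026.

[10] C. Jones and M. McPartlon. Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere. arXiv:1907.05515, 2019.

[11] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63:207–212, 1978.

[12] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44:1573–1582, 2015.

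[13] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[14] K. E. Tikhomirov. On the distance of polytopes with few vertices to the Euclidean ball. *Discrete Comput. Geom.*, 53:173–181, 2015.

[15] L. N. Vicente. Worst case complexity of direct search. *EURO J. Comput. Optim.*, 1:143–153, 2013.

[16] A. D. Wyner. Random packings and coverings of the unit $n$-sphere. *Bell System Tech. J.*, 46:2111–2118, 1967.
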